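# Sharp Steady-State Error and Minimax Limits for Dual Adaptive Residual Tracking with Linear Critics

Claude

*Autonomous unpublished manuscript*

## Summary

Dual Adaptive Residual Tracking (DART), due to Mohammadzadeh, Farahmand, Rabbany and Precup (2026), estimates a value function as the sum of two critics. A base critic fits biased, low-variance targets with stepsize $\alpha$. A residual critic fits the remaining Monte Carlo error with stepsize $\alpha/K$. For linear critics, their main theorem bounds the steady-state mean-squared error (MSE) by a multiple of $\alpha(\sigma^2/K+K\tau^2)$, where $\sigma^2$ and $\tau^2$ are the Monte Carlo and base noise levels.

We replace this bound by the exact leading term under i.i.d. sampling. We then ask how well any estimator can use the same two targets. Under slow martingale drift and known noise moments, the best error is attained to leading order by adding one scalar gain to DART.

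## Contribution(s)

1. For linear critics, a fixed policy and i.i.d. samples with nonsingular feature covariance, we prove that DART's steady-state prediction error is
$$\frac{\alpha}{2}\Big(\frac{\sigma^2}{K}+\frac{K\tau^2+2c}{K+1}\Big),$$
up to an explicit factor that tends to one with the stepsizes. Here $c$ is the covariance of the two noises.

   **Context:** General two-timescale bounds already avoid the term $K\tau^2$ for large enough $K$, with unspecified instance-dependent factors (Kwon et al., 2024). Our result is two-sided, holds for every $K$, and does not depend on dimension or conditioning.

2. We introduce coupled DART and show that its error guarantee is optimal to leading order among all estimators. The minimax tracking error has a closed form.

   **Context:** This concerns linear models with bounded i.i.d. features, slow martingale drift and known, nondegenerate noise moments.

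3. For a fixed policy and $n$ samples, we determine the minimax risk within a factor of five. Tuned and averaged DART can beat every estimator that uses one fixed mixture of the two targets by an arbitrarily large factor.

   **Context:** This holds for large $n$ and nondegenerate noise. The worst case is over all dimensions, with bounded features, value weights and bias.

4. We prove finite-time upper bounds that allow dependent features and need no lower bound on the feature covariance.

   **Context:** These bound the time-averaged error and require martingale-difference noise.

## Abstract

DART combines a bootstrapped base critic with a Monte Carlo residual critic. Its published guarantee contains a base-noise term that grows linearly in the stepsize ratio $K$. For linear critics, a fixed policy and i.i.d. samples with nonsingular feature covariance, we determine the steady-state error to leading order in the stepsize and find that this term is bounded in $K$. Passing a computed multiple of the residual gradient to the base critic gives a smaller leading term than a Monte Carlo critic with the same total stepsize. This holds for every $K$ whenever the base noise is the smaller one. With bounded i.i.d. features, known nondegenerate noise moments and slow martingale drift, no estimator improves on the resulting trade-off between noise and drift to leading order. We also obtain the dimension-free minimax risk for a fixed policy within a factor of five, for bounded features and parameters and large samples. The main upper bounds follow from two exact energy identities.

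## 1 Introduction

A critic can learn from Monte Carlo returns, which are unbiased and noisy, or from bootstrapped targets, which are less noisy and biased. DART (Mohammadzadeh et al., 2026) gives each target its own critic. Theorem 3.2 of that paper treats linear critics whose feature covariance is at least $\mu I$. Up to absolute constants and higher-order terms, it states that
$$\limsup_{k\to\infty}\mathbb E\|w_k-w^\star\|^2\lesssim\frac{\alpha}{\mu}\Big(\frac{\sigma^2}{K}+K\tau^2\Big).\tag{1}$$
It also asserts an improvement over a Monte Carlo critic with stepsize $\alpha$, for intermediate $K$ and sufficiently small $\tau/\sigma$.

Two questions remain. One is whether (1) describes the true error. The other is whether the second critic is needed, since a single Monte Carlo critic also divides its steady-state error by $K$ when its stepsize is divided by $K$. A fair comparison must charge for slow learning, through either a sample budget or a moving target. We answer both questions in the linear setting.

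**Sharp error (C1).** Theorem 3.2 gives the leading term of the error under i.i.d. sampling. For small $\alpha$, DART improves on the Monte Carlo critic with stepsize $\alpha$ under every noise correlation exactly when $\tau<(1-1/K)\sigma$ (Corollary 3.3).

**Optimality (C2).** Theorem 3.4 proves a benefit of two critics at a fixed sample budget, in the worst case over dimensions. Theorem 3.5 identifies the minimax error under slow martingale drift, including its constant. Coupled DART attains it whenever the biased target is useful to leading order.

**Weaker assumptions (C3).** Theorem 3.1 bounds the time-averaged error for dependent features with martingale-difference noise. Proposition 3.6 allows an arbitrary base critic with a linear residual, at the price of a less precise bound.

### 1.1 Related Work

The closest general results concern linear two-timescale stochastic approximation. Konda and Tsitsiklis (2004) and Haque et al. (2023) identify leading covariances for decreasing stepsizes. Kwon et al. (2024, Theorem 3.2) treat constant stepsizes, and their bound already has the order $\alpha(\sigma^2/K+\tau^2)$ when specialized to DART. It measures noise by a uniform bound, hides polynomial and logarithmic factors, and requires $K$ to exceed a power of the condition number. It does allow Markovian noise, which we do not. Lamouri et al. (2026) treat nonlinear recursions. These works analyze a given recursion, whereas we also optimize over all estimators.

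A linear critic is a least-mean-squares (LMS) filter, and our first identity extends the energy conservation method for such filters (Yousef and Sayed, 2001). The small-stepsize tracking formula for one LMS filter is classical. So is its agreement with the Kalman filter when the drift covariance is proportional to the feature covariance (Ljung and Gunnarsson, 1990). Arenas-García et al. (2006, 2016) give related formulas for two filters trained on the same target. Fusing sensors with different error characteristics is the idea behind complementary filtering (Higgins, 1975). Our tracking lower bound uses the averaged-information argument of the posterior Cramér–Rao bound (Tichavský et al., 1998). What we add is a second energy identity, which controls the remainder without eigenvalue assumptions, and the solution of the two-target minimax problem.

Learning a proxy and then a small correction is standard in transfer learning (Kuzborskij and Orabona, 2013; Bastani, 2021; Lei et al., 2021; Lin and Reimherr, 2024). Theorem 3.4 is a result of this kind for paired, correlated targets and a one-pass algorithm. Its lower bound uses the hypercube method of Assouad (1983). Proposition 3.6 adapts the potential argument of Cesa-Bianchi et al. (1996).

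## 2 Coupled Dual Adaptive Residual Tracking

Step $k$ supplies features $x_k\in\mathbb R^{d\times m}$, Monte Carlo targets $G_k\in\mathbb R^m$ and base targets $Y_k\in\mathbb R^m$. The usual one-sample update has $m=1$. Larger $m$ accommodates a batch or a zero-padded episode.

> **Algorithm 1.** Two critics with gains $\alpha,\beta>0$ and $\chi\in\mathbb R$.
>
> Start from deterministic $\theta_0,\phi_0$. For $k=0,1,\dots$:
>
> 1. Predict with $w_k=\theta_k+\phi_k$.
> 2. Set $\theta_{k+1}=\theta_k-\alpha\,x_k(x_k^\top\theta_k-Y_k)-\chi\,x_k(x_k^\top w_k-G_k)$.
> 3. Set $\phi_{k+1}=\phi_k-\beta\,x_k(x_k^\top w_k-G_k)$.

DART is the case $\chi=0$. The extra term reuses a gradient that DART already computes. Define the *total stepsize* and the *stepsize ratio* by
$$a=\alpha+\beta+\chi,\qquad K=\alpha/\beta .$$
The *Monte Carlo critic* with stepsize $a$ is the recursion $w_{k+1}=w_k-a\,x_k(x_k^\top w_k-G_k)$.

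## 3 Theoretical Guarantees in Linear Settings

**Model.** Write
$$G_k=x_k^\top w_k^\star+\varepsilon_k,\qquad Y_k=x_k^\top(w^\star_k-b_k)+\eta_k,$$
where $w_k^\star$ is the value parameter and $b_k$ is the unknown bias. Both are deterministic at $k=0$. The $\sigma$-field $\mathcal F_k$ contains everything before sample $k$, including $w_k^\star$ and $b_k$. Put
$$X_k=x_kx_k^\top,\quad H_k=\mathbb E[X_k\mid\mathcal F_k],\quad \xi_k=x_k\varepsilon_k,\quad \zeta_k=x_k\eta_k .$$

**Assumption 1 (features).** $X_k$ is square integrable and $\mathbb E[X_k^2\mid\mathcal F_k]\preceq R^2H_k$. This holds if $\|x_k\|_{\rm op}\le R$.

**Assumption 2 (noise).** $\xi_k$ and $\zeta_k$ have mean zero given $\mathcal F_k$, and
$$\mathbb E\|\xi_k\|^2=\sigma^2,\qquad \mathbb E\|\zeta_k\|^2=\tau^2<\sigma^2,\qquad \mathbb E\langle\xi_k,\zeta_k\rangle=c.$$
The model is *well specified* if both also have mean zero given $(\mathcal F_k,x_k)$.

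**Assumption 3 (drift).** The increments $w^\star_{k+1}-w^\star_k$ and $b_{k+1}-b_k$ have mean zero given $\mathcal F_k$ and sample $k$. Their expected squared norms are at most $\nu^2$ and $\omega^2$, respectively. A *fixed policy* means $\nu=\omega=0$.

By *i.i.d. sampling* we mean that $(x_k,G_k,Y_k)$ has a fixed law and is independent of $\mathcal F_k$. We then write $H=H_k$ and $\|z\|_H^2=z^\top Hz$. In this case the centering in Assumption 2 needs no realizability: take $w^\star$ and $w^\star-b$ to be the least-squares coefficients of $G$ and $Y$.

**Effective variance.** Define
$$\kappa=\sigma^2-c,\qquad \rho^2=\sigma^2-2c+\tau^2,\qquad D=\sigma^2\tau^2-c^2=\sigma^2\rho^2-\kappa^2 .$$
Then $\kappa>0$, $\rho>0$ and $D\ge0$. We call the noise *nondegenerate* if $D>0$. The effective variance of Algorithm 1 is
$$V=\sigma^2-2t\kappa+t^2\Big(\rho^2+\frac{\sigma^2}{K}\Big),\qquad t=\frac\alpha a .\tag{2}$$

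**Coupled DART.** Given $a,K>0$, choose the gains that minimize (2):
$$\beta=\frac{a\kappa}{\sigma^2+K\rho^2},\qquad\alpha=K\beta,\qquad\chi=a-\alpha-\beta .\tag{3}$$
The minimum is
$$V_K^\star=\sigma^2-\frac{K\kappa^2}{\sigma^2+K\rho^2}=\frac{\sigma^4+KD}{\sigma^2+K\rho^2}.\tag{4}$$
Thus $V_K^\star<\sigma^2$. Taking $t=1$ in (2) also shows that $V_K^\star\le\sigma^2/K+\tau^2$.

The gains are *admissible* if $a>0$, $4\alpha\beta\le a^2$ and $h:=aR^2<1$. The middle condition always holds for DART. It also always holds for (3), since $K\kappa^2\le K\sigma^2\rho^2\le(\sigma^2+K\rho^2)^2/4$.

### 3.1 Energy balance

We measure the time-averaged prediction error
$$\mathcal E_n=\frac1n\sum_{k<n}\mathbb E\|x_k^\top(w_k-w^\star_k)\|^2 .$$

**Theorem 3.1 (Finite-time bound).** *Under Assumptions 1–3, Algorithm 1 with admissible gains satisfies, for every $n\ge1$,*
$$\mathcal E_n\le C_h\left[\frac{aV}{2}+\frac{\nu^2+K\omega^2}{2a}+\frac{\|w_0-w_0^\star\|^2+K\|\phi_0-b_0\|^2}{2an}\right].\tag{5}$$
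*Here $C_h=(1-\sqrt h)^{-2}$ in general, and $C_h=(1-h)^{-1}$ if the model is well specified. The Monte Carlo critic with $h=aR^2<1$ satisfies (5) with $V=\sigma^2$ and $K=0$.*

*Proof.* See Appendix A.1. ∎

**Remark.** The features need not be stationary or mixing, and $H_k$ may be singular. If the noise moments vary with $k$, the proof gives (5) with $V$ computed from their averages over $k<n$.

The bound shows what the second critic does. Initial error and drift in the value are weighted by $1/(2a)$, and only those in the bias receive the larger weight $K/(2a)$. A Monte Carlo critic slowed down by a factor $K$ pays the larger weight on the whole value.

### 3.2 Fixed-policy guarantees

Our main result replaces (1).

**Theorem 3.2 (Sharp steady-state error).** *Let Assumptions 1 and 2 hold with a fixed policy.*

*(a) Suppose sampling is i.i.d., $H\succeq\mu I$ with $\mu>0$, and the gains are admissible. Then $\mathcal E_\infty=\lim_k\mathbb E\|w_k-w^\star\|_H^2$ exists, and*
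$$\frac{aV}{2}\le\mathcal E_\infty\le\frac{1}{1-aR^2}\cdot\frac{aV}{2}.\tag{6}$$
*The leading term is*
$$\frac{aV}{2}=\begin{cases}\dfrac\alpha2\Big(\dfrac{\sigma^2}{K}+\dfrac{K\tau^2+2c}{K+1}\Big)&\text{for DART},\\[3mm]\dfrac a2\cdot\dfrac{\sigma^4+KD}{\sigma^2+K\rho^2}&\text{for coupled DART}.\end{cases}\tag{7}$$
*The Monte Carlo critic with $aR^2<1$ satisfies (6) with $V=\sigma^2$. In each case $\lim_k\mathbb E\|w_k-w^\star\|^2\le\mathcal E_\infty/\mu$, with equality if $H=\mu I$.*

*(b) Drop independence. Suppose that $H_k\succeq\mu I$ almost surely with $\mu>0$, and let $\sigma^2,\tau^2$ be merely upper bounds on $\mathbb E\|\xi_k\|^2,\mathbb E\|\zeta_k\|^2$. Then DART with $K\ge1$ and $\alpha R^2\le1/2$ satisfies*
$$\limsup_k\mathbb E\|w_k-w^\star\|^2\le\frac\alpha\mu\Big(\frac{8\sigma^2}{K}+20\tau^2\Big).$$

*Proof.* See Appendix A.2. ∎

Part (b) allows the base noise to depend on $\theta_k$, as the original DART analysis does. Part (a) turns the condition that $\tau/\sigma$ be sufficiently small into an exact threshold.

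**Corollary 3.3 (Comparison with one critic).** *In the setting of Theorem 3.2(a), fix $K$ and let the stepsizes tend to zero.*

1. *The ratio of DART's error to that of the Monte Carlo critic with stepsize $\alpha$ tends to $\frac1K+\frac{K\tau^2+2c}{(K+1)\sigma^2}$. This is below one for all $c\in[-\sigma\tau,\sigma\tau]$ if and only if $\tau<(1-1/K)\sigma$.*
2. *Against the Monte Carlo critic with stepsize $\alpha/K$, DART's limiting ratio is at least one whenever $c\ge0$.*
3. *For coupled DART against the Monte Carlo critic with stepsize $a$, the limiting ratio is $V^\star_K/\sigma^2<1$ for every $K>0$.*

*Proof.* See Appendix A.2. ∎

Item 2 shows that steady-state error alone does not justify two critics. We therefore compare estimators at equal sample size. For $D>0$ and $\nu,\omega>0$, define
$$\Phi(\nu,\omega)=\begin{cases}\dfrac{\kappa\sigma\omega+\sqrt{D(\rho^2\nu^2-\sigma^2\omega^2)}}{\rho^2}&\text{if }\sigma^2\omega<\kappa\nu,\\[3mm]\sigma\nu&\text{otherwise.}\end{cases}\tag{8}$$
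In the first case, the *tuned scheme* for $(\nu,\omega)$ is coupled DART with
$$a=\sqrt{\frac{\rho^2\nu^2-\sigma^2\omega^2}{D}},\qquad K=\frac{\sigma(a\kappa-\sigma\omega)}{\rho^2\omega}.\tag{9}$$
In the second case it is the Monte Carlo critic with $a=\nu/\sigma$. Lemma A.2 shows that (9) is well defined, that $\Phi\le\tau\nu+\sigma\omega$, and that $\Phi<\sigma\nu$ in the first case.

**Theorem 3.4 (Fixed sample budget).** *Fix $A,B>0$ and nondegenerate noise moments. Consider all well-specified fixed-policy instances with i.i.d. sampling, these moments, $m=1$, $\|x\|\le1$, $\|w^\star\|\le A$ and $\|b\|\le B$, in every finite dimension. The risk of an estimator $\hat w$ based on $n$ samples is the supremum of $\mathbb E\|\hat w-w^\star\|_H^2$ over these instances. Run the algorithms from zero and output $n^{-1}\sum_{k<n}w_k$.*

*(a) The tuned scheme for $(A/\sqrt n,B/\sqrt n)$ has risk at most $(1+o(1))\Phi(A,B)/\sqrt n$. For large $n$, every estimator has risk at least $\Phi(A,B)/(5\sqrt n)$.*

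*(b) DART with $\alpha=A/(\tau\sqrt n)$ and $\beta=B/(\sigma\sqrt n)$ has risk at most $(1+o(1))(\tau A+2\sigma B)/\sqrt n$.*

*(c) For large $n$ and every $s\in[0,1]$, every estimator that sees only the pairs $(x_k,(1-s)G_k+sY_k)$ has risk at least $0.4\,\sigma A/\sqrt n$.*

*Proof.* See Appendix A.4. ∎

The ratio of the risks in (b) and (c) is asymptotically at most $2.5(\tau/\sigma+2B/A)$. This is small when the base target has low noise and low bias. No choice of stepsize, averaging or regularization for the single critic closes the gap.

### 3.3 Tracking under policy drift

Fix nondegenerate noise moments and a feature law with $m=1$, $\|x\|\le R$ and $H\succ0$. Let $\mathcal C(\nu,\omega)$ consist of the well-specified instances that satisfy Assumptions 2 and 3, start at $w_0^\star=b_0=0$, and draw $x_k$ from this law independently of $\mathcal F_k$.

An *estimator* is any rule, possibly randomized, that computes $w_k$ from the first $k$ samples. Its worst-case long-run error is
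$$\mathcal R(\nu,\omega)=\sup_{\mathcal C(\nu,\omega)}\ \limsup_n\mathcal E_n .$$

**Theorem 3.5 (Optimality among all estimators).** *For every such feature law, the following hold.*

*(a) Let $a,K>0$. If an estimator satisfies*
$$\mathcal R(\nu,\omega)\le E_0+\frac{\nu^2+K\omega^2}{2a}\quad\text{for all }\nu,\omega>0,$$
*then $E_0\ge aV_K^\star/2$.*

*(b) Let $\nu,\omega>0$ and $\bar h:=R^2\rho\nu/\sqrt D<1$. Then*
$$\Phi(\nu,\omega)\le\inf_{\rm estimators}\mathcal R(\nu,\omega)\le\frac{\Phi(\nu,\omega)}{1-\bar h},$$
*and the tuned scheme achieves the upper bound.*

*Proof.* See Appendix A.5. ∎

By Theorem 3.1, coupled DART satisfies the guarantee in (a) with $E_0=aV_K^\star/2$, up to the factor $(1-aR^2)^{-1}$. Thus (4) is the smallest noise term that any such guarantee can contain.

Part (b) says when the biased target helps. It lowers the leading term exactly when $\omega/\nu<1-c/\sigma^2$.

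**Remark (the frozen target).** The optimal coupling in (3) is
$$\chi=\frac{a\,\big(K\tau^2-(K-1)c\big)}{\sigma^2+K\rho^2}.$$
So DART's choice to keep the residual gradient out of the base critic is optimal precisely when $(K-1)c=K\tau^2$.

### 3.4 Arbitrary base critics

The base error is not multiplied by $K$ even when the base critic is nonlinear. Below, $\psi_k$ may be the output of a neural network or of a frozen snapshot.

**Proposition 3.6.** *Let $\|x_k\|_{\rm op}\le R$ and $G_k=\bar G_k+\varepsilon_k$, with $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2$. Let the true values $\bar G_k$ and the base predictions $\psi_k$ be square integrable and $\mathcal F_{k+1}$-measurable. Update*
$$\phi_{k+1}=\phi_k-\beta x_k(\psi_k+x_k^\top\phi_k-G_k),\qquad 2\beta R^2<1 .$$
*Then for every $b\in\mathbb R^d$ and $n\ge1$,*
$$\frac{1-2\beta R^2}{n}\sum_{k<n}\mathbb E\|\psi_k+x_k^\top\phi_k-\bar G_k\|^2\le\frac1n\sum_{k<n}\mathbb E\|\psi_k+x_k^\top b-\bar G_k\|^2+2\beta\sigma^2+\frac{\|\phi_0-b\|^2}{\beta n}.$$

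This covers a base critic that bootstraps from its own current weights.

**Corollary 3.7.** *Let $m=1$ and $Y_k=Y_k^0+\tilde x_k^\top\theta_k$, where $(x_k,\tilde x_k,Y_k^0,G_k)$ are i.i.d. and square integrable, $\|x\|\le R$ and $H\succ0$. Suppose that $\mathbb E(\tilde x^\top z)^2\le\bar\gamma^2\,\mathbb E(x^\top z)^2$ for all $z$, with $0\le\bar\gamma<1$. Let $w^\star$ be the least-squares coefficient of $G$. Let $\bar\theta$ be the temporal-difference fixed point, at which $\zeta=x(Y^0+(\tilde x-x)^\top\bar\theta)$ has mean zero, and put $\tau^2=\mathbb E\|\zeta\|^2$. If $K\ge1$ and $8\alpha R^2\le1-\bar\gamma$, then DART satisfies*
$$\limsup_n\mathcal E_n\le3\alpha\Big(\frac{\sigma^2}{K}+\frac{\tau^2}{1-\bar\gamma}\Big).$$

*Proof of both statements.* See Appendix A.6. ∎

For a $\lambda$-return from a stationary start, Minkowski's inequality gives the condition on $\tilde x$ with $\bar\gamma=\gamma(1-\lambda)/(1-\gamma\lambda)$.

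## 4 Numerical Illustration

This section evaluates the formulas and reports no training experiments. Take unit-norm features, $\varepsilon=\sum_{j\ge0}\gamma^j\delta_j$ and $\eta=\sum_{j\ge0}(\gamma\lambda)^j\delta_j$. The $\delta_j$ are centered, uncorrelated, of unit variance and independent of the features. With $\gamma=0.99$ and $\lambda=0.9$, we get $\sigma^2=50.25$, $\tau^2=4.85$ and $c=8.48$.

| $K$ | Bracket in (1) | DART bracket in (7) | $V$ for DART | Optimal $V_K^\star$ |
|---|---|---|---|---|
| 5 | 34.3 | 16.9 | 14.10 | 14.05 |
| 10 | 53.5 | 11.0 | 9.98 | 9.83 |
| 20 | 99.5 | 7.9 | 7.56 | 7.33 |

These are the three ratios used by Mohammadzadeh et al. (2026). Over this range, bound (1) increases with $K$ while the true leading term decreases.

DART is within 4% of the optimal effective variance in this example. In general the gap is unbounded. As $K\to\infty$, the two effective variances tend to $\tau^2$ and $D/\rho^2$, and $D\to0$ as the noises become perfectly correlated.

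## 5 Limitations

The sharp results use linear critics and, as in the original analysis, a base bias that does not respond to the current weights. For nonlinear or self-bootstrapping base critics we prove only upper bounds. Nonlinear residual critics are not covered.

Assumption 3 excludes systematic drift, including the predictable part of a policy-gradient step. The noise may be dependent within a batch but must be centered given earlier batches. Optimal tuning requires the noise moments and the drift levels or norm bounds. Finally, the lower bounds in Theorem 3.4 use dimension of order $\sqrt n$, and we do not claim that the factor five is sharp.

## References

- J. Arenas-García, A. R. Figueiras-Vidal and A. H. Sayed. Mean-square performance of a convex combination of two adaptive filters. *IEEE Trans. Signal Processing*, 2006.
- J. Arenas-García, L. A. Azpicueta-Ruiz, M. T. M. Silva, V. H. Nascimento and A. H. Sayed. Combinations of adaptive filters. *IEEE Signal Processing Magazine*, 2016. arXiv:2112.12245.
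- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 2021.
- N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
- S. U. Haque, S. Khodadadian and S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364, 2023.
- W. T. Higgins. A comparison of complementary and Kalman filtering. *IEEE Trans. Aerospace and Electronic Systems*, 1975.
- V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability*, 2004.
- I. Kuzborskij and F. Orabona. Stability and hypothesis transfer learning. *ICML*, 2013.
- J. Kwon, L. Dotson, Y. Chen and Q. Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067, 2024.
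- D. R. Lamouri, D. Baudry and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.
- Q. Lei, W. Hu and J. D. Lee. Near-optimal linear regression under distribution shift. arXiv:2106.12108, 2021.
- H. Lin and M. Reimherr. Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966, 2024.
- L. Ljung and S. Gunnarsson. Adaptation and tracking in system identification: A survey. *Automatica*, 1990.
- S. Mohammadzadeh, A.-m. Farahmand, R. Rabbany and D. Precup. DART: Dual Adaptive Residual Tracking for low-bias advantage estimation and credit assignment in AI agents. *Reinforcement Learning Journal*, vol. 7, 2026.
- P. Tichavský, C. H. Muravchik and A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Trans. Signal Processing*, 1998.
- N. R. Yousef and A. H. Sayed. A unified approach to the steady-state and tracking analyses of adaptive filters. *IEEE Trans. Signal Processing*, 2001.

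## A Proofs

### A.1 Two energy identities and Theorem 3.1

Put $e_k=w_k-w_k^\star$ and $v_k=\phi_k-b_k$. The base error is $u_k=\theta_k-(w_k^\star-b_k)=e_k-v_k$. Algorithm 1 gives
$$\begin{aligned}e_{k+1}&=e_k-aX_ke_k+\alpha X_kv_k+a\xi_k-\alpha(\xi_k-\zeta_k)-(w^\star_{k+1}-w^\star_k),\\ v_{k+1}&=v_k-\beta X_ke_k+\beta\xi_k-(b_{k+1}-b_k).\end{aligned}$$
With $z_k=(e_k,\sqrt K\,v_k)$ and $g=\sqrt{\alpha\beta}$, this becomes
$$z_{k+1}=z_k-(\Gamma\otimes X_k)z_k+\iota_k,\qquad\Gamma=\begin{pmatrix}a&-g\\g&0\end{pmatrix},\tag{10}$$
where $\iota_k$ collects the noise and drift terms.

The vector $\iota_k$ has mean zero given $\mathcal F_k$, and also given $(\mathcal F_k,x_k)$ if the model is well specified. By Assumption 3, the drift is orthogonal in $L^2$ to $\xi_k$ and $\zeta_k$. Hence
$$\mathbb E\|\iota_k\|^2\le a^2\sigma^2-2a\alpha\kappa+\alpha^2\rho^2+K\beta^2\sigma^2+\nu^2+K\omega^2=a^2V+\nu^2+K\omega^2,\tag{11}$$
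with equality for a fixed policy. The Monte Carlo critic has the form (10) with $g=0$ and second block identically zero. It satisfies (11) with $V=\sigma^2$ and $K=0$.

**Lemma A.1.** *Let $z_k$ follow (10) under Assumption 1, with $0\le g\le a/2$. Let $\iota_k$ be square integrable with mean zero given $\mathcal F_k$. Define*
$$T_n=\|z_0\|^2+\sum_{k<n}\mathbb E\|z_{k+1}-z_k\|^2,\qquad J_n=\sum_{k<n}\mathbb E\|(\Gamma\otimes X_k)z_k\|^2 .$$
*Then, with $e_k$ the first block of $z_k$,*
$$2a\sum_{k<n}\mathbb E\|x_k^\top e_k\|^2+\mathbb E\|z_n\|^2=T_n,\tag{12}$$
$$\sum_{k<n}\mathbb E\,z_k^\top(\Gamma^\top\Gamma\otimes H_k)z_k\le aT_n,\qquad J_n\le hT_n .\tag{13}$$

*Proof.* Since $H_k^2\preceq\mathbb E[X_k^2\mid\mathcal F_k]\preceq R^2H_k$, we have $H_k\preceq R^2I$. By induction, each $z_k$ is square integrable.

For a positive semidefinite $2\times2$ matrix $\Lambda$, write $|z|_\Lambda^2=z^\top(\Lambda\otimes I)z$. Expanding the square and using the centering of $\iota_k$ gives
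$$\mathbb E|z_{k+1}|^2_\Lambda-\mathbb E|z_k|_\Lambda^2=-\mathbb E\,z_k^\top\big((\Lambda\Gamma+\Gamma^\top\Lambda)\otimes H_k\big)z_k+\mathbb E|z_{k+1}-z_k|_\Lambda^2 .\tag{14}$$

First take $\Lambda=I$. Since $\Gamma+\Gamma^\top=\operatorname{diag}(2a,0)$, summing (14) gives (12).

Next take $\Lambda=\Gamma^\top\Gamma+g^2I$. By the Cayley–Hamilton theorem, $\Gamma^2=a\Gamma-g^2I$. Therefore
$$\Lambda\Gamma=a\Gamma^\top\Gamma+g^2(\Gamma-\Gamma^\top),\qquad\Lambda\Gamma+\Gamma^\top\Lambda=2a\,\Gamma^\top\Gamma .$$
Also $\|\Lambda\|_{\rm op}\le\|\Gamma\|_F^2+g^2=a^2+3g^2\le2a^2$. Summing (14) and dropping $\mathbb E|z_n|_\Lambda^2$ gives the first part of (13). The second part follows from
$$\mathbb E\|(\Gamma\otimes X_k)z_k\|^2=\mathbb E\,z_k^\top(\Gamma^\top\Gamma\otimes X_k^2)z_k\le R^2\,\mathbb E\,z_k^\top(\Gamma^\top\Gamma\otimes H_k)z_k.\qquad∎$$

*Proof of Theorem 3.1.* Let $N_n=\|z_0\|^2+\sum_{k<n}\mathbb E\|\iota_k\|^2$. Minkowski's inequality and (13) give
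$$\sqrt{T_n}\le\sqrt{N_n}+\sqrt{J_n}\le\sqrt{N_n}+\sqrt{hT_n}.$$
Hence $T_n\le N_n/(1-\sqrt h)^2$.

If the model is well specified, $\iota_k$ is orthogonal in $L^2$ to $(\Gamma\otimes X_k)z_k$. Then $T_n=N_n+J_n$, so $T_n\le N_n/(1-h)$.

By (12), $\mathcal E_n\le T_n/(2an)$. Inserting (11) gives (5). ∎

### A.2 Theorem 3.2 and Corollary 3.3

**Part (a): existence of the limit.** Let $M_k=I-\Gamma\otimes X_k$ and $\Pi_k=M_{k-1}\cdots M_0$. Apply Lemma A.1 with $\iota_k=0$ and an arbitrary starting point $z$. Then $T_n=\|z\|^2+J_n$, so $T_n\le\|z\|^2/(1-h)$.

Since $\Gamma$ is invertible and $H\succ0$, (13) implies $\mathbb E\|\Pi_kz\|^2\to0$. For the Monte Carlo critic, the same argument applies on the first block alone. The dimension is finite, so $\mathbb E\,\Pi_k^\top\Pi_k\preceq I/2$ for some $k$. Independence of successive blocks then gives constants $C$ and $\varrho<1$ with
$$\mathbb E\|\Pi_kz\|^2\le C\varrho^k\|z\|^2\quad\text{for all }k,z .$$

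Reversing the order of the i.i.d. samples shows that $z_k$ has the same law as
$$M_0\cdots M_{k-1}z_0+\sum_{j<k}M_0\cdots M_{j-1}\iota_j .$$
The product $M_0\cdots M_{j-1}$ has the law of $\Pi_j$ and is independent of $\iota_j$. So the $j$th summand has $L^2$ norm $O(\varrho^{j/2})$, and the whole expression converges in $L^2$. Hence $\mathbb E\,z_kz_k^\top$ converges. Moreover, $\mathbb Ez_k=\mathbb E\,\Pi_kz_0\to0$.

**Part (a): value of the limit.** Dividing (12) by $n$ gives $T_n/n\to2a\mathcal E_\infty$. By independence,
$$\mathbb E\langle(\Gamma\otimes X_k)z_k,\iota_k\rangle=\big\langle\mathbb Ez_k,\ \mathbb E[(\Gamma\otimes X_0)^\top\iota_0]\big\rangle\to0 .$$
Therefore $T_n=na^2V+J_n+o(n)$, with $0\le J_n\le hT_n$. In the limit,
$$a^2V\le2a\mathcal E_\infty\le a^2V+2ah\,\mathcal E_\infty,$$
which is (6).

For DART, $a=\alpha+\beta$ and $a^2V=\beta(\alpha+\beta)\sigma^2+2\alpha\beta c+\alpha^2\tau^2$. This gives the first line of (7), and (4) gives the second. The Euclidean statement follows from $H\succeq\mu I$.

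**Part (b).** Put $p_k=x_k^\top e_k$, $q_k=x_k^\top u_k$ and $r_k=x_k^\top v_k$, so that $q_k=p_k-r_k$. The base error obeys $u_{k+1}=u_k-\alpha x_kq_k+\alpha\zeta_k$. Using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$, Assumption 1 and $2\alpha R^2\le1$, we get
$$\mathbb E\|u_{k+1}\|^2\le\mathbb E\|u_k\|^2-\alpha\,\mathbb E\|q_k\|^2+2\alpha^2\tau^2 .\tag{15}$$
Since $H_k\succeq\mu I$, this yields $\limsup_k\mathbb E\|u_k\|^2\le2\alpha\tau^2/\mu$.

Similarly, $v_{k+1}=v_k-\beta x_kp_k+\beta\xi_k$. The identity $-2\langle p,r\rangle=\|q\|^2-\|p\|^2-\|r\|^2$ gives
$$\mathbb E\|v_{k+1}\|^2\le\mathbb E\|v_k\|^2+\beta\,\mathbb E\big[\|q_k\|^2-\|r_k\|^2-(1-2\beta R^2)\|p_k\|^2\big]+2\beta^2\sigma^2 .\tag{16}$$

Let $\Psi_k=\mathbb E\|v_k\|^2+(2/K)\mathbb E\|u_k\|^2$. Add $2/K$ times (15) to (16) and use $K\ge1$:
$$\begin{aligned}\Psi_{k+1}&\le\Psi_k-\beta\,\mathbb E\big[\|q_k\|^2+\|r_k\|^2\big]+2\beta^2\sigma^2+4\alpha\beta\tau^2\\&\le(1-\beta\mu/2)\Psi_k+2\beta^2\sigma^2+4\alpha\beta\tau^2 .\end{aligned}$$
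Thus $\limsup_k\Psi_k\le(4\beta\sigma^2+8\alpha\tau^2)/\mu$. The claim follows from $\mathbb E\|e_k\|^2\le2\Psi_k+2\mathbb E\|u_k\|^2$. ∎

**Corollary 3.3.** All three limiting ratios follow from (6) and (7). The ratio in item 1 increases with $c$. At $c=\sigma\tau$ it equals
$$\frac1{K+1}+\frac{(1+K\tau/\sigma)^2}{K(K+1)},$$
which is below one exactly when $1+K\tau/\sigma<K$. The ratio in item 2 is $K$ times the ratio in item 1. ∎

### A.3 Algebra of the optimal gains

In A.3–A.5 we assume $D>0$ and set
$$S=\begin{pmatrix}\sigma^2&\kappa\\\kappa&\rho^2\end{pmatrix}\succ0 .$$
For a symmetric $2\times2$ matrix $P\succeq0$, write $Q=PS^{-1}P$.

**Lemma A.2.**

*(i) For all $a,K>0$, there is $P\succ0$ with $P_{11}=aV_K^\star$ and $Q_{11}+KQ_{22}=a^2V_K^\star$.*

*(ii) For all $\nu,\omega>0$, there is $P\succeq0$ with $P_{11}=\Phi(\nu,\omega)$, $Q_{11}=\nu^2$ and $Q_{22}\le\omega^2$. The tuned scheme is well defined, has $a\le\rho\nu/\sqrt D$, and satisfies*
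$$\frac{aV}2+\frac{\nu^2+K\omega^2}{2a}=\Phi(\nu,\omega).\tag{17}$$

*(iii) $\Phi\le\tau\nu+\sigma\omega$. If $\sigma^2\omega<\kappa\nu$, then $\Phi<\sigma\nu$.*

*Proof.* (i) With the gains (3), let
$$\Gamma_0=\begin{pmatrix}a&-\alpha\\\beta&0\end{pmatrix},\qquad P=\Gamma_0S=\begin{pmatrix}a\sigma^2-\alpha\kappa&a\kappa-\alpha\rho^2\\\beta\sigma^2&\beta\kappa\end{pmatrix}.$$
By (3), $a\kappa-\alpha\rho^2=\beta\sigma^2$, so $P$ is symmetric. It is positive definite because $P_{22}>0$ and $\det P=\alpha\beta D>0$. By (4), $P_{11}=aV_K^\star$.

By symmetry, $Q=PS^{-1}P^\top=\Gamma_0S\Gamma_0^\top$. Its diagonal entries are
$$Q_{11}=a^2\sigma^2-2a\alpha\kappa+\alpha^2\rho^2,\qquad Q_{22}=\beta^2\sigma^2 .$$
Comparison with (2) gives $Q_{11}+KQ_{22}=a^2V_K^\star$.

(ii) Suppose first that $\sigma^2\omega<\kappa\nu$. Since $\kappa<\sigma\rho$, we have $\sigma\omega<\rho\nu$, so $0<a\le\rho\nu/\sqrt D$ in (9). Also
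$$D(a^2\kappa^2-\sigma^2\omega^2)=\rho^2(\kappa^2\nu^2-\sigma^4\omega^2)>0,$$
so $K>0$. Substituting (9) into (3) gives $\beta=\omega/\sigma$ and $a\kappa-\alpha\rho^2=\sigma\omega$. The matrix from (i) then has $Q_{22}=\omega^2$ and
$$\rho^2Q_{11}=a^2D+(a\kappa-\alpha\rho^2)^2=\rho^2\nu^2,\qquad\rho^2P_{11}=aD+\kappa\sigma\omega=\rho^2\Phi .$$
By (i), each term on the left of (17) equals $aV_K^\star/2=\Phi/2$.

Otherwise take $f=(1,\kappa/\sigma^2)^\top$ and $P=\sigma\nu ff^\top$. Since $f^\top S^{-1}f=\sigma^{-2}$, we get $Q=\nu^2ff^\top$. Thus $Q_{11}=\nu^2$ and $Q_{22}=\nu^2\kappa^2/\sigma^4\le\omega^2$. Equation (17) holds with $V=\sigma^2$, $K=0$ and $a=\nu/\sigma\le\rho\nu/\sqrt D$.

(iii) In the first case of (8), let $y=(\sigma\omega,\sqrt{\rho^2\nu^2-\sigma^2\omega^2})$, which has norm $\rho\nu$. Then
$$\rho^2\Phi=\langle(\kappa,\sqrt D),y\rangle,\qquad\rho^2(\Phi-\sigma\omega)=\langle(c-\tau^2,\sqrt D),y\rangle .$$
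The two vectors paired with $y$ have norms $\sigma\rho$ and $\tau\rho$. Cauchy–Schwarz gives $\Phi\le\sigma\nu$ and $\Phi-\sigma\omega\le\tau\nu$. Equality in the first would force $\kappa\nu=\sigma^2\omega$.

In the second case, $\sigma\omega\ge\kappa\nu/\sigma\ge(\sigma-\tau)\nu$, so again $\Phi\le\tau\nu+\sigma\omega$. ∎

Both lower bounds use a simultaneous diagonalization. Let $o_1,o_2$ be orthonormal eigenvectors of $S^{-1/2}PS^{-1/2}$, with eigenvalues $\pi_1,\pi_2\ge0$. Put $f_j=S^{1/2}o_j=(f_{j1},f_{j2})^\top$. Then $f_1,f_2$ form a basis of $\mathbb R^2$, and
$$S=\sum_jf_jf_j^\top,\qquad P=\sum_j\pi_jf_jf_j^\top,\qquad Q=\sum_j\pi_j^2f_jf_j^\top .\tag{18}$$

### A.4 Theorem 3.4

**Upper bounds.** By convexity, the averaged iterate has error at most $\mathcal E_n$. Set $\nu=A/\sqrt n$ and $\omega=B/\sqrt n$, used here only as tuning parameters. There is no drift term in (5), and the initial term is at most $(\nu^2+K\omega^2)/(2a)$. Also $h=O(n^{-1/2})$. The upper bound in (a) now follows from (17) and the homogeneity of $\Phi$.

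For (b), we have $\alpha=\nu/\tau$ and $\beta=\omega/\sigma$. The bracket in (5) is at most
$$\frac{\beta\sigma^2}2+\frac{\alpha^2\tau^2+2\alpha\beta\sigma\tau+\nu^2+K\omega^2}{2\alpha}=\sigma\omega+\tau\nu+\tau\omega\le\tau\nu+2\sigma\omega .$$

**A hypercube bound.** Let $\pi>0$ and $d=\lceil\pi\sqrt{2n}\rceil$. Draw $x_k$ uniformly from the standard basis of $\mathbb R^d$, so that $H=I/d$. Draw $y$ uniformly from $\{\pm\pi/\sqrt d\}^d$, and observe $x_k^\top y$ plus independent standard Gaussian noise for $k<n$. We claim that every estimator satisfies
$$\mathbb E\|\hat y-y\|_H^2\ge\frac{\pi^2}{d}\exp(-1/2).\tag{19}$$

Condition on the features. The coordinates are then independent problems. For a uniform sign observed through densities $p_+$ and $p_-$, the minimum MSE is
$$\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2,$$
by Cauchy–Schwarz. If coordinate $i$ is sampled $n_i$ times, the right side equals $\exp(-n_i\pi^2/d)$. By Jensen's inequality its expectation is at least $\exp(-n\pi^2/d^2)\ge\exp(-1/2)$. This proves (19).

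For $\pi$ in a fixed compact subset of $(0,\infty)$, the right side of (19) is $(1-o(1))\,c_0\pi/\sqrt n$, where $c_0=(2\exp(1))^{-1/2}>0.42$.

**Lower bound in (a).** Take $P$ from Lemma A.2(ii) for the pair $(A,B)$. By (18), some $j$ has $\pi_jf_{j1}^2\ge\Phi(A,B)/2$. Use the hypercube with $\pi=\pi_j$, and put $w^\star=f_{j1}y$ and $b=f_{j2}y$. Then $\|w^\star\|^2\le Q_{11}=A^2$ and $\|b\|^2\le Q_{22}\le B^2$.

Let $(\varepsilon,\varepsilon-\eta)\sim N(0,S)$, independently of $x$. This noise has the required moments. In the basis $f_1,f_2$, the $j$th coordinate of $(G,G-Y)$ is $x^\top y+N(0,1)$, and the other coordinate is independent noise. By (19), the risk is at least
$$(1-o(1))\,\frac{c_0\pi_jf_{j1}^2}{\sqrt n}\ge(1-o(1))\,\frac{c_0\Phi(A,B)}{2\sqrt n}.$$
This exceeds $\Phi(A,B)/(5\sqrt n)$ for large $n$.

**Part (c).** Use the same Gaussian noise. The mixed target has mean $x^\top(w^\star-sb)$ and noise variance $\sigma_s^2=\sigma^2-2s\kappa+s^2\rho^2$.

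Let $B'=\min(A,B)$. In dimension one with $x=1$, the two instances $(w^\star,b)=\pm(sB',B')$ give the mixed target the same law. The risk is therefore at least $s^2B'^2$, which suffices if $s^2B'^2\ge\sigma A/\sqrt n$.

Otherwise $s=O(n^{-1/4})$, so $\sigma_s\to\sigma$ uniformly over such $s$. Take $b=0$ and $w^\star=\sigma_sy$, with $y$ on the hypercube for $\pi=A/\sigma_s$. By (19), the risk is at least $(1-o(1))c_0\sigma A/\sqrt n$. ∎

### A.5 Theorem 3.5

**Lemma A.3.** *For every $P\succeq0$, there is an instance in $\mathcal C(\sqrt{Q_{11}},\sqrt{Q_{22}})$ on which every estimator has $\liminf_n\mathcal E_n\ge P_{11}$.*

*Proof.* **The instance.** Let $\ell=\operatorname{tr}H$. Draw $(\varepsilon_k,\varepsilon_k-\eta_k)\sim N(0,S/\ell)$ independently of everything else. Since $\mathbb E\|x\|^2=\ell$, the noise moments are the prescribed ones.

Using (18), let $y^1_k,y^2_k$ be independent random walks in $\mathbb R^d$, started at zero, with increments $N(0,\pi_j^2H/\ell)$. Set
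$$w^\star_k=\sum_jf_{j1}y_k^j,\qquad b_k=\sum_jf_{j2}y_k^j .$$
The increments of $w_k^\star$ and $b_k$ have expected squared norms $Q_{11}$ and $Q_{22}$.

In the basis $f_1,f_2$, the coordinates of $(G_k,G_k-Y_k)$ are $x_k^\top y_k^j+N(0,1/\ell)$, with independent noises. Given the features, these are two independent linear Gaussian models. Let $C_k^j$ be the posterior covariance of $y_k^j$ given the samples before $k$. The posterior mean minimizes squared error, and $x_k$ is independent of the past. So every estimator satisfies
$$\mathbb E\big(x_k^\top(w_k-w_k^\star)\big)^2\ge\sum_jf_{j1}^2\operatorname{tr}\big(H\,\mathbb EC_k^j\big).\tag{20}$$

**Averaging the information.** Fix $j$ and $k$. For $l\le k$, write $y_l^j=L_lZ$, where $Z$ is a standard Gaussian vector and the $L_l$ are deterministic matrices. Then
$$C_k^j=L_k\Big(I+\ell\sum_{l<k}L_l^\top X_lL_l\Big)^{-1}L_k^\top .$$
Matrix inversion is operator convex on positive definite matrices. Hence $\mathbb EC_k^j\succeq\bar C_k^j$, where $\bar C_k^j$ is the same expression with $H$ in place of every $X_l$.

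The matrix $\bar C_k^j$ is the posterior covariance of $y_k^j$ when one observes $H^{1/2}y_l^j+N(0,I/\ell)$ for $l<k$. It is therefore diagonal in an eigenbasis of $H$. Its entry for an eigenvalue $\lambda$ follows the scalar Kalman recursion
$$\vartheta_{k+1}=\frac{\vartheta_k}{1+\ell\lambda\vartheta_k}+\frac{\pi_j^2\lambda}{\ell},\qquad\vartheta_0=0 .$$
The right side is increasing and bounded in $\vartheta_k\ge0$. So the sequence increases to a limit $\vartheta$, which satisfies
$$\frac{\pi_j^2\lambda}{\ell}=\frac{\ell\lambda\vartheta^2}{1+\ell\lambda\vartheta}\le\ell\lambda\vartheta^2 .$$
Thus $\vartheta\ge\pi_j/\ell$. Summing over the eigenvalues gives $\lim_k\operatorname{tr}(H\bar C_k^j)\ge\pi_j$. The right side of (20) therefore has lower limit at least $\sum_j\pi_jf_{j1}^2=P_{11}$, and so do its time averages. ∎

*Proof of Theorem 3.5.* For (a), take $P$ from Lemma A.2(i), and set $\nu^2=Q_{11}$ and $\omega^2=Q_{22}$. Lemma A.3 and the assumed guarantee give
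$$aV_K^\star=P_{11}\le E_0+\frac{Q_{11}+KQ_{22}}{2a}=E_0+\frac{aV_K^\star}2 .$$

For (b), the lower bound is Lemma A.3 with $P$ from Lemma A.2(ii). The upper bound follows from Theorem 3.1 and (17), since the tuned scheme has $h=aR^2\le\bar h$. ∎

### A.6 Proposition 3.6 and Corollary 3.7

Put $v_k=\phi_k-b$ and
$$p_k=\psi_k+x_k^\top\phi_k-\bar G_k,\qquad q_k=\psi_k+x_k^\top b-\bar G_k,\qquad r_k=x_k^\top v_k .$$
As before, $q_k=p_k-r_k$ and $v_{k+1}=v_k-\beta x_kp_k+\beta\xi_k$. Since $\|x_kp_k\|\le R\|p_k\|$, inequality (16) holds. Summing it over $k<n$ and dropping $\mathbb E\|v_n\|^2$ and the terms $\mathbb E\|r_k\|^2$ proves Proposition 3.6.

For the corollary, the Cauchy–Schwarz and Minkowski inequalities give, for every $z$,
$$z^\top\mathbb E[x(x-\tilde x)^\top]z\ge(1-\bar\gamma)\|z\|_H^2,\qquad\mathbb E\|x(x-\tilde x)^\top z\|^2\le4R^2\|z\|_H^2 .$$
In particular, $\bar\theta$ exists and is unique. The error $u_k=\theta_k-\bar\theta$ obeys
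$$u_{k+1}=u_k-\alpha x_k(x_k-\tilde x_k)^\top u_k+\alpha\zeta_k .$$
Using $8\alpha R^2\le1-\bar\gamma$, we obtain
$$\mathbb E\|u_{k+1}\|^2\le\mathbb E\|u_k\|^2-\alpha(1-\bar\gamma)\,\mathbb E\|u_k\|_H^2+2\alpha^2\tau^2 .$$
So the time average of $\mathbb E\|u_k\|_H^2$ has upper limit at most $2\alpha\tau^2/(1-\bar\gamma)$.

Apply Proposition 3.6 with $\psi_k=x_k^\top\theta_k$, $\bar G_k=x_k^\top w^\star$ and $b=w^\star-\bar\theta$, so that $q_k=x_k^\top u_k$. Since $2\beta R^2\le1/4$,
$$\limsup_n\mathcal E_n\le\frac43\Big(\frac{2\alpha\tau^2}{1-\bar\gamma}+\frac{2\alpha\sigma^2}K\Big)\le3\alpha\Big(\frac{\sigma^2}K+\frac{\tau^2}{1-\bar\gamma}\Big).\qquad∎$$
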